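\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\prop}{\mathsf{PROP}}

\title{Rebundling makes EF1 a best choice for every agent:\\ autonomous bundle choice with monotone valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods among $n$ agents who arrive in a known order. Each agent is shown a partition of all remaining items, with one part per remaining agent, and takes a part of highest value. Gupta, Jain, Seetharaman and Zehavi introduced this model. For additive valuations with positive values or large shares, they guaranteed the proportional share minus $O(\log n)$, and they asked what is possible beyond additivity.

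We prove that for \emph{arbitrary monotone} valuations and every known order, there is an allocation of all items that is envy-free up to one item (EF1) and in which each agent's bundle is a best part of the partition she is shown. Autonomous choice therefore ends in an EF1 allocation whenever agents have no ties, or resolve ties by position in the menu. The allocation and the partitions are computed in polynomial time from comparison queries.

We also treat adversarial ties. If $n\lfloor\log_2 n\rfloor$ of the items always have positive marginal value for everyone, each intended bundle can be made the unique best part, with envy of at most $\lfloor\log_2 n\rfloor+2$ items. Among mechanisms that make every choice unique, this is optimal up to two items. Finally, for monotone subadditive valuations with item values at most $1$ and ties resolved by position, one fixed partition guarantees the proportional share minus $1$.
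\end{abstract}

\section{Introduction}\label{sec:intro}

When indivisible items are shared, envy often cannot be avoided, and the standard benchmark is envy-freeness up to one item (EF1). Much of its appeal lies in its generality: an EF1 allocation exists for all monotone valuations, whatever complements and substitutes they contain~\cite{LMMS04}. The algorithm behind this fact tells each agent what she gets. We ask whether EF1 survives when the agents choose for themselves.

There are $n$ agents $[n]$ and $m$ items $[m]$. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. All valuations in this paper are \emph{monotone}: $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of all the items, where parts may be empty. It is \emph{EF$k$} if for all agents $i,j$ there is a set $X\subseteq A_j$ with $|X|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus X)$.

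To compare with earlier bounds, we call an instance \emph{normalized subadditive} if $v_i(S\cup T)\le v_i(S)+v_i(T)$ and $v_i(\{g\})\le1$ for all $i,S,T,g$. We write $\prop_i=v_i([m])/n$. In such an instance, EF$k$ implies $v_i(A_i)\ge\prop_i-k$.

We use the model of Gupta, Jain, Seetharaman and Zehavi~\cite{GJSZ26}. The mechanism has access to the valuations. It knows the arrival order but cannot change it, and we number the agents $1,\dots,n$ in this order. When agent $i$ arrives, the mechanism presents a \emph{menu}: a partition of \emph{all} unclaimed items into $n-i+1$ parts. She takes a part of highest value and leaves. Between arrivals the mechanism may \emph{rebundle}, that is, partition the remaining items anew. It may never withhold or discard an item.

Neither of the two classical algorithms suffices here. For additive valuations, Round-Robin gives an EF1 allocation in which no agent envies a later one, so only ties cause trouble. This property fails already for two submodular agents~\cite{BLLST23}. Envy-cycle elimination handles all monotone valuations, but it offers no control over who ends up envying whom. Indeed, Bu et al.~\cite{BLLST23} left open whether an EF1 allocation can always keep one prescribed group of agents from envying the rest.

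\subsection{Our contribution}

Gupta et al.\ work with additive valuations and item values at most $1$. They show that a partition whose every part is good for every agent can be forced to lose $\Omega(\sqrt n)$ against the proportional share. With rebundling they lose only $\lceil\log_2 n\rceil$ when all values are positive, and $O(\log n)$ when all shares are large enough. The first open direction they list includes submodular and subadditive valuations. We address the whole class of monotone valuations, and we bound envy, which in turn bounds the loss from proportionality.

\subsubsection*{EF1 for all monotone valuations}

Our main result is the following. A \emph{comparison query} asks whether $v_i(S)>v_i(T)$.

\begin{theorem}\label{thm:main}
For every instance with monotone valuations and a known arrival order, there are an EF1 allocation $(A_1,\dots,A_n)$ and, for each agent $i$, a partition $(P^i_i,\dots,P^i_n)$ of $A_i\cup\dots\cup A_n$ such that
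\[
P^i_i=A_i\qquad\text{and}\qquad v_i(A_i)\ge v_i(P^i_j)\quad\text{for all } j>i .
\]
Each $P^i_j$ arises from $A_j$ by removing at most one item and adding at most one item. The allocation and the partitions can be computed in polynomial time using comparison queries.
\end{theorem}

Present these partitions as the menus. The agents' own choices then produce $(A_1,\dots,A_n)$ in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item No agent gives the same value to two different sets.
\item Agents resolve ties by position, for instance by taking the first listed of the best parts.
\item Valuations are strictly monotone, and each agent resolves ties by a known linear order on sets. Here we apply the theorem to the refined rankings, which are still monotone.
\end{enumerate}
In these cases, letting agents choose in an imposed order costs nothing in worst-case envy. Even a mechanism that assigns the bundles cannot replace EF1 by exact envy-freeness.

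\subsubsection*{Adversarial ties}

Theorem~\ref{thm:main} does not cover agents who resolve ties adversarially. For them we make each intended part strictly best. Call an item $g$ \emph{positive} if $v_i(S\cup\{g\})>v_i(S)$ for every agent $i$ and every set $S\not\ni g$.

\begin{theorem}\label{thm:ties}
Let $K=\lfloor\log_2 n\rfloor$. Consider an instance with monotone valuations and a known arrival order, in which $nK$ positive items are given. One can compute in polynomial time menus in which every agent has a unique best part, such that the resulting allocation is EF$(K+2)$. If the instance is normalized subadditive, each agent $i$ receives at least $\prop_i-K-1$.
\end{theorem}

If $m<nK$, any fixed partition into parts of at most $K$ items gives EF$K$, whatever the agents choose. Both bounds therefore hold under arbitrary tie-breaking whenever all items are positive. This extends the guarantee of~\cite[Theorem~1.3]{GJSZ26} from additive to subadditive valuations, losing at most one more unit.

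For mechanisms that make every choice unique, the envy bound is within two items of optimal.

\begin{theorem}\label{thm:lower}
Suppose that $v_i(S)=|S|$ for all $i$ and $S$. If every agent has a unique best part in her menu, then the resulting allocation is not EF$k$ for any $k<\lceil\log_2 n\rceil$.
\end{theorem}

\subsubsection*{One fixed partition}

For proportionality, under any of the tie conventions (i)--(iii), no rebundling is needed.

\begin{theorem}\label{thm:static}
For every normalized subadditive instance with a known arrival order, one can compute in polynomial time an allocation such that, for every agent $i$,
\[
v_i(A_i)\ge v_i(A_j)\quad\text{for all } j>i,\qquad\text{and}\qquad v_i(A_i)\ge\prop_i-\frac{n-1}{n}.
\]
\end{theorem}

These are the two properties of Round-Robin on which the algorithms of~\cite{GJSZ26} are built. The constant is optimal, as $n-1$ items of value $1$ show.

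\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the exchange steps used by all our algorithms, and Section~\ref{sec:related} discusses earlier work. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, Theorem~\ref{thm:ties} in Section~\ref{sec:ties}, Theorem~\ref{thm:static} in Section~\ref{sec:static}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The proofs use no outside results.

\section{Preliminaries}\label{sec:prelim}

We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. Agent $i$ is \emph{earlier} than agent $j$ if $i<j$.

Our algorithms run before anyone arrives. They maintain $n$ \emph{boxes} with disjoint contents, one held by each agent. We write $A_i$ for the current content of the box held by $i$. The items in no box form the \emph{pool} $R$. Boxes may change hands and gain items, but they never lose items.

Agent $i$ \emph{envies} a set $S$ if $v_i(S)>v_i(A_i)$, and she envies a box if she envies its content. A box is \emph{open} if nobody envies it. The initial contents of the boxes are called \emph{seeds}. We always require that initially no agent envies the box of a later agent. Empty seeds satisfy this.

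A \emph{step} selects some agents and redistributes their boxes among them, one each. We say that these boxes \emph{take part} in the step. Each open box that takes part gains exactly one item from the pool, all other contents stay the same, and no agent's value may decrease. Our steps come from the following construction.

\begin{definition}[Walk]
Let $a$ be an agent and let $T\subseteq R$ be listed in increasing order. The walk $W(a,T)$ starts at $a_0=a$. Having reached $a_t$, it proceeds as follows.
\begin{itemize}[itemsep=0pt]
\item If the box of $a_t$ is not open, set $O_t=A_{a_t}$. Let $a_{t+1}$ be the earliest agent who envies $O_t$.
\item If the box is open and $T$ has an unused item, use the next such item $h$ and set $O_t=A_{a_t}+h$. Let $a_{t+1}$ be the earliest among $a_t$ and the agents who envy $O_t$.
\item If the box is open and $T$ is used up, the walk \emph{halts}.
\end{itemize}
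As soon as $a_{t+1}=a_s$ for some $s\le t$, the walk stops, and we say that it \emph{closes}.
\end{definition}

Computing a walk does not change the state. Every walk halts or closes, and a walk that halts visits exactly $|T|+1$ distinct open boxes. We call $O_t$ the \emph{offer} to $a_{t+1}$. By the definition and monotonicity,
\begin{equation}\label{eq:offer}
v_{a_{t+1}}(O_t)\ge v_{a_{t+1}}(A_{a_{t+1}}),\quad\text{and no agent earlier than $a_{t+1}$ envies $O_t$.}
\end{equation}

If the walk closes with $a_{t+1}=a_s$, we can perform a \emph{rotation}: for $k=s,\dots,t$, agent $a_{k+1}$ receives the box of $a_k$ with content $O_k$. Items used by the walk before it first reached $a_s$ stay in the pool. By~\eqref{eq:offer}, a rotation is a step.

\begin{lemma}\label{lem:basic}
The following hold throughout any sequence of steps.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If agent $i$ does not envy a set at some time, she never envies it later.
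\item If a box has gained an item, nobody envies its content without the item gained last.
\item An open box stays open, and stays with its holder, until it gains an item.
\item If agent $i$ envies the box of a later agent $j$, then this box has taken part in a step, and in the latest such step $j$ did not receive it as an offer.
\item At most $n^2$ consecutive rotations add no item.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because values never decrease. For (b), the box was open just before it gained its last item, and (a) applies. For (c), the box stays open by (a) while its content is unchanged, and it cannot take part in a step without gaining an item.

For (d), suppose first that the box never took part in a step. Then $j$ has held it from the start, when $i$ did not envy it. Suppose next that $j$ received it as an offer in the latest step in which it took part. By~\eqref{eq:offer}, $i$ did not envy that offer. In both cases (a) shows that $i$ does not envy the box now.

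For (e), a rotation that adds no item involves no open box, so each agent on the cycle receives a box that she envied. No content changes. Hence the number of pairs (agent, box that she envies) strictly decreases, and this number is at most $n^2$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Priorities.}
Apart from~\cite{GJSZ26}, the closest work is that of Bu, Li, Liu, Song and Tao~\cite{BLLST23}. They split the agents into classes $P$ and $Q$, and seek an EF1 allocation in which nobody in $P$ envies anybody in $Q$. For monotone valuations they obtain one when either class has identical valuations. In general they leave fewer than $\min(|P|,|Q|)$ items unallocated. Theorem~\ref{thm:main} allocates every item and handles a full priority order. It does not settle their problem, because our agents compare their bundles with the parts of a menu and not with the final bundles.

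Arunachaleswaran, Barman and Rathi~\cite{ABR19} obtain EF1 when one agent with an unknown valuation chooses first and the other bundles are then assigned. Budish's approximate competitive equilibrium~\cite{Bud11} bounds envy by one item, and in it no agent envies one with a smaller budget, but the market clears only approximately.

\paragraph{Rearranged bundles and discrepancy.}
Our menus resemble the certificates of epistemic fairness~\cite{ABCGL18,AR25}, in which an agent's bundle is compared with a rearrangement of the other items. A menu rearranges only the items of later agents, and it must show no envy at all.

Discrepancy theory offers another route, by making all parts nearly equal for everyone. For non-additive valuations with marginals at most $1$, it gives error $O(\sqrt{n\log n})$ when $n$ is a prime power~\cite{DF25}. Such a guarantee is indifferent to ties and to the arrival order, but it cannot beat $\Omega(\sqrt n)$ even for additive valuations~\cite{GJSZ26}.

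\paragraph{Borrowed ideas.}
Rotations descend from envy-cycle elimination~\cite{LMMS04}. Cycles that add different pool items to several unenvied bundles are due to Chaudhury, Kavitha, Mehlhorn and Sgouritsa~\cite{CKMS21}, and Bu et al.\ adapted them to two priority classes. Our walk is the version of their rule for a full order. The halving schedule in Section~\ref{sec:ties} is that of Gupta et al. The new ingredients are the shortcuts of Section~\ref{sec:main}, the rule that schedules them, and the counting argument that turns this rule into menus.

\section{When ties are resolved predictably}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. The lemmas allow arbitrary seeds, since we will use them again.

\paragraph{Algorithm overview.}
Rotations preserve EF1 and create no envy toward later agents. They may fail to allocate the last items, however: closing a walk can take up to $n$ pool items, and fewer may be left.

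We therefore allow a second kind of step. An agent may cut her own walk short by taking an open box on it, together with a pool item, \emph{even if earlier agents envy the result}. Each of these earlier agents will then need a menu in which that item sits somewhere else.

The key is to allow such a step only when no earlier agent can make one. If $p$ items are then in the pool, each of them has $p$ places where it would not tempt a given earlier agent. Every item that does not need to be moved can ruin at most one of these places. So enough places remain for the items that do need to be moved.

\begin{definition}[Shortcut]
Let $g\in R$, and suppose that the walk $W(i,R-g)$ halts. It \emph{has a shortcut} if it visits an agent $a_t$ with an open box such that $t=0$ or $i$ envies $A_{a_t}+g$. In the corresponding \emph{shortcut for $i$}, agent $i=a_0$ receives the box of $a_t$ with content $A_{a_t}+g$. For $k=0,\dots,t-1$, agent $a_{k+1}$ receives the box of $a_k$ with content $O_k$.
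\end{definition}

A shortcut is a step. The agents $a_0,\dots,a_t$ are distinct, and so are the added items, because the walk does not use $g$. No value decreases, by~\eqref{eq:offer}, the choice of $a_t$, and monotonicity. Every participant other than $i$ receives an offer.

\begin{algorithm}[ht]
\caption{Rotations and prioritized shortcuts}\label{alg:main}
Start from the seeds, with all other items in the pool $R$\;
\While{$R\ne\emptyset$}{
  \For{$i\leftarrow1$ \KwTo $n$}{
    \ForEach{$g\in R$}{
      \If{$W(i,R-g)$ closes}{
        perform the rotation and start a new pass of the while-loop\;
      }
      \If{$W(i,R-g)$ has a shortcut}{
        perform one such shortcut and start a new pass of the while-loop\;
      }
    }
  }
}
\Return $(A_1,\dots,A_n)$\;
\end{algorithm}

\paragraph{Analysis of the guarantee.}
We first check that the algorithm never gets stuck.

\begin{lemma}\label{lem:term}
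Algorithm~\ref{alg:main} allocates all items in polynomial time, using comparison queries.
\end{lemma}

\begin{proof}
If an agent holds an open box, then any walk from her either closes or has a shortcut with $t=0$. If no box is open, no walk can halt, so every walk closes. Thus every pass performs a step.

At most $m$ steps add items. Every shortcut adds an item, so by Lemma~\ref{lem:basic}(e) there are at most $m(n^2+1)$ passes. Each pass computes at most $nm$ walks, and each walk needs $O(n^2)$ comparisons.
\end{proof}

The next lemma is where the order of the search matters.

\begin{lemma}[Many hosts]\label{lem:hosts}
Suppose that the algorithm is about to perform a shortcut for an agent later than $i$. Then for every $g\in R$ there is a set $H(g)$ of $|R|$ boxes such that each box in $H(g)$
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item is open and held by an agent later than $i$, and
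\item has a content $S$ for which $i$ does not envy $S+g$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the current pass, the algorithm has examined all walks from agents $1,\dots,i$ without performing a step. Hence none of these agents holds an open box. Moreover, for each $g\in R$, the walk $W(i,R-g)$ halts and has no shortcut. Let $H(g)$ consist of the $|R-g|+1=|R|$ open boxes that it visits. They satisfy (a) by the first observation, and (b) because the walk has no shortcut.
\end{proof}

We call the boxes in $H(g)$ the \emph{hosts} of $g$. The algorithm may go on to fill some of them or pass them to other agents. We now show that enough hosts survive.

\begin{lemma}[Menus]\label{lem:menu}
Let $(A_1,\dots,A_n)$ be the output of Algorithm~\ref{alg:main}, and fix an agent $i$. One can compute in polynomial time a partition $(P^i_{i+1},\dots,P^i_n)$ of $A_{i+1}\cup\dots\cup A_n$ with $v_i(P^i_j)\le v_i(A_i)$ for all $j>i$. Each $P^i_j$ arises from $A_j$ by removing at most one item and adding at most one item, and no item of a seed is moved.
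\end{lemma}

\begin{proof}
Call a box \emph{offending} if, at the end, it is held by an agent later than $i$ and is envied by $i$. If no box is offending, take $P^i_j=A_j$. So assume that some box is offending.

\emph{The items to be moved.}
Consider an offending box with final holder $j>i$. By Lemma~\ref{lem:basic}(d), the latest step in which it took part was a shortcut for $j$. It gained its last item in that shortcut.

Let $\tau$ be the moment just before the \emph{first} shortcut for an agent later than $i$. Let $R^*$ be the pool at time $\tau$, let $p=|R^*|$, and take the sets $H(g)$ of Lemma~\ref{lem:hosts} at time $\tau$. Let $L$ consist of the last items of the offending boxes, and let $\ell=|L|$. All these items were added after $\tau$, so $L\subseteq R^*$.

For $j>i$, put $C_j=A_j\setminus L$. If the box of $j$ is not offending, then $C_j=A_j$. If it is offending, then $C_j$ is $A_j$ without its last item, and Lemma~\ref{lem:basic}(b) applies. In both cases,
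\begin{equation}\label{eq:core}
v_i(C_j)\le v_i(A_i).
\end{equation}

\emph{Choosing hosts.}
Call a box \emph{spoiled} if its final content includes an item of $R^*\setminus L$. At most $p-\ell$ boxes are spoiled. Each $g\in L$ has $p$ hosts, so it has at least $\ell$ unspoiled hosts. Since $|L|=\ell$, we can greedily choose pairwise distinct unspoiled hosts $b(g)\in H(g)$ for the items $g\in L$.

We claim that the final holder $j$ of $b(g)$ is later than $i$, and that $C_j$ is the content of $b(g)$ at time $\tau$. Every item that this box gained after $\tau$ lies in $R^*$. As the box is unspoiled, every such item lies in $L$. There are two cases.
\begin{itemize}[itemsep=0pt]
\item The box gained no item after $\tau$. It was open at time $\tau$, so by Lemma~\ref{lem:basic}(c) it kept its holder. That holder is later than $i$ by Lemma~\ref{lem:hosts}(a).
\item The box gained an item after $\tau$. Then it contains an item of $L$, so it is offending. Its final holder is later than $i$ by definition.
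\end{itemize}
In both cases, deleting $L$ removes exactly the items gained after $\tau$. This proves the claim.

\emph{The menu.}
For $j>i$, set $P^i_j=C_j+g$ if $j$ is the final holder of $b(g)$ for some $g\in L$, and set $P^i_j=C_j$ otherwise. By the claim, every item of $L$ is placed exactly once. So these sets partition $A_{i+1}\cup\dots\cup A_n$.

Agent $i$ does not envy a part $C_j$, by~\eqref{eq:core}. She did not envy a part $C_j+g$ at time $\tau$, by the claim and Lemma~\ref{lem:hosts}(b). By Lemma~\ref{lem:basic}(a), she does not envy it at the end either. Only items of $L$ were moved, and none of them belongs to a seed. All the sets used can be read off the run of the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with empty seeds. By Lemma~\ref{lem:term}, it allocates all items in polynomial time. Every nonempty box has gained an item, so the allocation is EF1 by Lemma~\ref{lem:basic}(b). For each $i$, set $P^i_i=A_i$ and take the other parts from Lemma~\ref{lem:menu}.
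\end{proof}

\begin{remark}[What rebundling buys]
Bu et al.~\cite[Section~4]{BLLST23} describe an obstacle of the following form. There are four agents, and one item $g$ is left. The only envy is from agent $3$ toward $A_1$ and from agent $4$ toward $A_2$. Of the first two agents, only agent $2$ envies $A_3+g$, and only agent $1$ envies $A_4+g$. Adding $g$ to $A_1$ or $A_2$ may destroy EF1. Adding it to $A_3$ or $A_4$ tempts an earlier agent. A rotation would need two copies of $g$.

Algorithm~\ref{alg:main} gives $g$ to agent $3$. Agent $1$ is shown $g$ in the third box, agent $2$ is shown $g$ in the fourth box, and $g$ returns to the third box before agent $3$ arrives.
\end{remark}

\subsection{Strengthening the result}

Better seeds give further guarantees. An allocation is \emph{$\frac12$-EFX} if $v_i(A_i)\ge\frac12v_i(A_j-g)$ for all $i,j$ and all $g\in A_j$.

\begin{corollary}
For monotone subadditive valuations, the allocation in Theorem~\ref{thm:main} can also be made $\frac12$-EFX, if the requirement of polynomial time is dropped.
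\end{corollary}

\begin{proof}
We build seeds from minimal envied sets, as in~\cite{CKMS21}. Start with empty bundles. While someone envies the pool, take an inclusion-minimal envied subset of it. Give this set to the earliest agent who envies it, and return her old bundle to the pool.

Each round raises one agent's value and lowers none, so the process ends. At that point no agent envies a later agent, nobody envies a proper subset of a bundle, and nobody envies the pool $R_0$. Run Algorithm~\ref{alg:main} with these bundles as seeds, and take the menus from Lemma~\ref{lem:menu}.

If a box gains no item, nobody envies any proper subset of its content. If it gains an item, Lemma~\ref{lem:basic}(b) gives the EF1 condition. Its seed was unenvied when it first grew, and the rest of its content lies in $R_0$. By subadditivity, each agent $i$ values the box at no more than $2v_i(A_i)$.
\end{proof}

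\section{When ties are resolved adversarially}\label{sec:ties}

In this section we prove Theorem~\ref{thm:ties}. Recall that $K=\lfloor\log_2 n\rfloor$.

\paragraph{Algorithm overview.}
As in~\cite{GJSZ26}, the first half of the agents take one item each from the second half, and this repeats within the second half. For non-additive valuations, removing an item from each later bundle may completely reorder an agent's preferences. We therefore fix the removable items in advance. We then run Algorithm~\ref{alg:main} with valuations that already ignore the items removed before each agent's stage.

\paragraph{Preprocessing phase.}
Let $r_k=\lfloor n/2^k\rfloor$, so that $r_0=n$, $r_K=1$ and $r_{K+1}=0$. For $0\le k\le K$, \emph{stage $k$} consists of the agents $i$ with $n-r_k<i\le n-r_{k+1}$. We write $\theta_i$ for the stage of $i$. Stage $k$ has $r_{k+1}$ or $r_{k+1}+1$ agents, and exactly $r_{k+1}$ agents come after it. Stage $K$ consists of agent $n$.

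Arrange the $nK$ positive items in a table with $K$ rows and $n$ columns. Let $Z_k$ be the union of the first $k$ rows, with $Z_0=\emptyset$. Define monotone valuations
\[
w_i(S)=v_i(S\setminus Z_{\theta_i}).
\]
For $i=1,\dots,n$, give agent $i$ a remaining column of highest $w_i$-value as her seed. Under $w$, no agent envies the seed of a later agent.

Run Algorithm~\ref{alg:main} with these seeds and the valuations $w_i$. Call its output $(B_1,\dots,B_n)$, and let $Q^i_j$, for $j>i$, be the parts given by Lemma~\ref{lem:menu}. Each $B_j$ contains one column of the table, which we call \emph{the column of $j$}. Seed items are not moved, so $Q^i_j$ contains that column too.

\paragraph{Picking phase.}
For $k<K$ and $1\le q\le r_{k+1}$, the $q$-th agent of stage $k$ receives a \emph{gift}. It is the item in row $k+1$ of the column of the $q$-th agent after stage $k$. Thus each agent $j$ gives away exactly the first $\theta_j$ items of her column, all to earlier agents.

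Let $A_j$ consist of $B_j\setminus Z_{\theta_j}$ and the gift of $j$, if she has one. Let $G_i$ be the set of gifts of agents $1,\dots,i$. The menu of agent $i$ consists of
\[
A_i\qquad\text{and}\qquad Q^i_j\setminus G_i\quad(j>i).
\]
Since gifts go to earlier agents, $A_1\cup\dots\cup A_i=B_1\cup\dots\cup B_i\cup G_i$. Hence this menu partitions the items outside $A_1\cup\dots\cup A_{i-1}$.

\begin{lemma}\label{lem:unique}
For every agent $i$, the part $A_i$ is the unique best part of her menu.
\end{lemma}

\begin{proof}
Let $j>i$. The first $\theta_i$ items of the column of $j$ are gifts for stages before that of $i$, so they lie in $G_i$. By monotonicity and Lemma~\ref{lem:menu},
\begin{equation}\label{eq:chain}
v_i(Q^i_j\setminus G_i)\le v_i(Q^i_j\setminus Z_{\theta_i})=w_i(Q^i_j)\le w_i(B_i)\le v_i(A_i).
\end{equation}
If $i$ has a gift, the last inequality is strict, because the gift is a positive item.

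Otherwise $i$ is the last agent of her stage, and $\theta_i<K$ because $i<n$. The other agents of her stage have received the item in row $\theta_i+1$ of every later agent's column. For the column of $j$, this item lies in both $G_i$ and $Q^i_j\setminus Z_{\theta_i}$. It is positive, so the first inequality is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
By Lemma~\ref{lem:unique} and induction on $i$, each agent $i$ takes $A_i$. Fix agents $i$ and $j$. We claim that there is a set $X\subseteq B_j$ with
\[
|X|\le K+1\qquad\text{and}\qquad v_i(B_j\setminus X)\le v_i(A_i).
\]
If $B_j$ is just a seed, take $X=B_j$. Otherwise let $g$ be the item that its box gained last, and take $X=(B_j\cap Z_{\theta_i})+g$. By Lemma~\ref{lem:basic}(b),
\[
v_i(B_j\setminus X)=w_i(B_j-g)\le w_i(B_i)\le v_i(A_i).
\]
This proves the claim.

The set $A_j$ has at most one item outside $B_j$, so the allocation is EF$(K+2)$. In a normalized subadditive instance, the claim gives $v_i(B_j)\le v_i(A_i)+K+1$. Summing over $j$ yields $v_i([m])\le n\,(v_i(A_i)+K+1)$, as required.
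\end{proof}

\section{When the partition is fixed in advance}\label{sec:static}

In this section we prove Theorem~\ref{thm:static}. We use rotations only. If they get stuck with many items in the pool, then many boxes are open, and these two quantities offset each other.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Start with empty seeds. While $R\ne\emptyset$ and the walk $W(1,R)$ closes, perform its rotation. By Lemma~\ref{lem:basic}(e), this takes polynomial time. Every box is handed over as an offer, so by Lemma~\ref{lem:basic}(d) no agent envies a later agent.

At the end, at least $|R|+1$ boxes are open. If $R\ne\emptyset$, this holds because $W(1,R)$ halts. If $R=\emptyset$, it holds because the box of agent $n$ is open.

Thus at most $n-|R|-1$ boxes are envied, and each of them is nonempty. Let $X$ consist of the pool and the last item of each envied box. Then $|X|\le n-1$. By Lemma~\ref{lem:basic}(b), nobody envies any of the sets $A_j\setminus X$. Subadditivity now gives, for every agent $i$,
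\[
v_i([m])\le\sum_{j=1}^n v_i(A_j\setminus X)+\sum_{g\in X}v_i(\{g\})\le n\,v_i(A_i)+n-1 .
\]
Finally, add the pool to $A_1$. No value decreases, and no agent is earlier than agent $1$, so both conclusions of the theorem hold.
\end{proof}

\section{Impossibility of a better guarantee with unique choices}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. When agents only count items, a unique best part exceeds the average of the other parts by at least one, and these excesses accumulate.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(A_1,\dots,A_n)$ be the outcome, and put $b_r=|A_{n-r+1}|-|A_n|$. Let $r\ge2$. Agent $n-r+1$ declines $r-1$ parts. Each is smaller than her own by at least one item, and together they contain the items of the last $r-1$ agents. Hence
\[
b_r\ge1+\frac1{r-1}\sum_{q=1}^{r-1}b_q .
\]

We show by induction that $b_r\ge\lceil\log_2 r\rceil$. This is clear for $r=1$. Let $2^k<r\le2^{k+1}$. By the induction hypothesis,
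\[
\sum_{q=1}^{2^k}b_q\ge\sum_{q=1}^{2^k}\lceil\log_2q\rceil=(k-1)2^k+1,
\]
and $b_q\ge k+1$ for $2^k<q<r$. So the average of $b_1,\dots,b_{r-1}$ exceeds $k-1$. Therefore $b_r>k$, and since $b_r$ is an integer, $b_r\ge k+1$.

In particular, $|A_1|\ge|A_n|+\lceil\log_2n\rceil$. Agent $n$ still envies agent $1$ after any smaller number of items is removed from $A_1$.
\end{proof}

\section{Directions for future work}

Our results leave the following questions open.

\begin{description}
\item[EF1 without rebundling.] Does every monotone instance have an EF1 allocation of all items in which no agent envies a later one? A positive answer would settle the problem of Bu et al.~\cite{BLLST23}. A negative answer would show that the rebundling in Theorem~\ref{thm:main} is necessary.

\item[Tolerating ties.] Theorem~\ref{thm:lower} applies only to mechanisms that make every choice unique. Can a mechanism that permits harmless ties achieve envy of $O(1)$ items for strictly monotone valuations? We also have no guarantee under adversarial ties for general monotone instances with few positive items.

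\item[Chores and mixed items.] Our proofs use that values only rise during the algorithm, so that an unenvied set stays unenvied. This fails for chores.

\item[Unknown order.] What can be guaranteed for monotone valuations if the mechanism learns who is next only when she arrives?
\end{description}

\begin{thebibliography}{ABCGL18}

\bibitem[ABCGL18]{ABCGL18}
H.~Aziz, S.~Bouveret, I.~Caragiannis, I.~Giagkousi, and J.~Lang.
Knowledge, fairness, and social constraints.
In \emph{AAAI}, 2018.

\bibitem[ABR19]{ABR19}
E.~R. Arunachaleswaran, S.~Barman, and N.~Rathi.
Fair division with a secretive agent.
In \emph{AAAI}, 2019.

\bibitem[AR25]{AR25}
H.~Akrami and N.~Rathi.
Epistemic EFX allocations exist for monotone valuations.
In \emph{AAAI}, 2025.

\bibitem[BLLST23]{BLLST23}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao.
Fair division with prioritized agents.
In \emph{AAAI}, 2023. arXiv:2211.16143.

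\bibitem[Bud11]{Bud11}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[CKMS21]{CKMS21}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing}, 50(4):1336--1358, 2021.

\bibitem[DF25]{DF25}
M.~Dupr\'e la Tour and K.~Fujii.
Discrepancy and fair division for non-additive valuations.
arXiv preprint, 2025.

\bibitem[GJSZ26]{GJSZ26}
S.~Gupta, P.~Jain, S.~Seetharaman, and M.~Zehavi.
When agents choose bundles autonomously: guarantees beyond discrepancy.
arXiv:2602.11330, 2026.

\bibitem[LMMS04]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{ACM Conference on Electronic Commerce}, pages 125--131, 2004.

\end{thebibliography}

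\end{document}
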